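# Graph Laplacians on Shared Nearest Neighbor graphs and on $k$-Nearest Neighbor graphs having different limits when the density vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Shared Nearest Neighbor (SNN) graph weights two data points by the overlap of their $k$-nearest neighbor ($k$-NN) lists. Neuman found that the SNN and $k$-NN graph Laplacians have the same continuum limit when the density is bounded below. We show how far this agreement extends, at the level of spectra, when the density may vanish. On every closed manifold of dimension $m\ge2$, we construct a $C^\infty$ density with a single zero for which the $k$-NN spectrum converges to the expected limit, while every SNN eigenvalue tends to zero. For two clusters on a surface, separated by a log-normal valley with parameter $\sigma^2$, each graph has a sharp transition between separating and fusing the clusters. It occurs at $\sigma^2=\log 8$ for $k$-NN and at $\sigma^2=\log(6\sqrt3)$ for SNN. In between, SNN spectral clustering is consistent, while $k$-NN spectral clustering can be no better than chance. Zeros of infinite order are necessary: if all zeros have finite order and the limit operator has discrete spectrum, both graphs recover that spectrum.

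## 1 Introduction

Spectral methods replace a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ by a neighborhood graph and read its structure from the bottom eigenvectors of a graph Laplacian. When $X$ is sampled from a density $p$ on an $m$-dimensional manifold $\mathcal M$, one explains these eigenvectors by identifying the operator that the Laplacian approaches. The answer generally depends on how the graph is built [13, 16].

The $k$-NN graph joins each point to its $k$ nearest neighbors. The SNN graph uses a *secondary* similarity, the number of nearest neighbors that two points have in common. Calder and García Trillos [3] proved that the $k$-NN Laplacian converges, pointwise and spectrally, to a multiple of
$$\Delta^{snn}=-\frac1{2p}\operatorname{div}\big(p^{1-2/m}\nabla\big).\tag{1.1}$$
Neuman [14] obtained the same operator as the pointwise limit of the SNN Laplacian, and inferred that the secondary similarity adds no spectral information. Both papers assume $p\ge p_{min}>0$, as do [5, 8]. Neuman closes by proposing to study SNN spectra and spectral clustering, including for mixtures whose density vanishes.

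We show that the two graphs can have different limits in that setting. Our densities are smooth and independent of $n$, and $k$ may lie anywhere in the range used in [14].

1. One zero is enough to make the SNN spectrum collapse while the $k$-NN spectrum converges (Theorem 3.1).
2. Across a log-normal valley, the two Laplacians can converge to (1.1) with different interface conditions. We find the exact threshold for each graph (Theorem 3.2).
3. Neither phenomenon occurs when all zeros have finite order (Theorem 3.3).

The difference comes from a count. A $k$-NN edge across a valley needs two points inside the valley. An SNN edge needs three, namely two endpoints and a shared neighbor. Near a flat zero, the cost of the third point is unbounded.

The closest earlier examples concern other graphs. Maier, von Luxburg and Hein [13] showed that normalized cuts on $k$-NN graphs and $\epsilon$-graphs have different limits. There the local limits already differ, whereas ours agree on every smooth test function. Disconnection of mutual $k$-NN graphs is studied across a low-density bridge in [4] and between disjoint manifolds in [12]. Continuum operators for nearly separated clusters are analyzed in [11]. Divol [7] proves spectral stability for fixed-bandwidth graphs under coarse doubling and Poincaré conditions. Our convergence arguments follow the interpolation and variational methods of [2, 9]. The nested valleys in Theorem 3.1 are in the spirit of the classical "rooms and passages" domains [6].

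*Outline.* Section 2 defines the graphs and the limit operators. Section 3 states the results, discusses their consequences and collects the tools. The proofs are in Section 4, with three lemmas deferred to the Appendix.

## 2 Set-up

### 2.1 Preliminary

*Basic manifold set-up.* Throughout, $\mathcal M\subset\mathbb R^d$ is a smooth, compact, connected manifold without boundary, of dimension $m\ge2$, with volume $\mathcal V$ and geodesic distance $d(\cdot,\cdot)$. The probability measure $\mu$ has a density $p\in C^\infty(\mathcal M)$ whose zero set $Z$ has volume zero. We put $U=\mathcal M\setminus Z$ and $Z_r=\{x:d(x,Z)<r\}$.

*Basic analytic set-up.* The points $x_1,x_2,\dots$ are i.i.d. with law $\mu$, and $\mu_n$ is the empirical measure of $X$. For $u\in L^2(\mu_n)$ we write $u_i=u(x_i)$. We say that $u_n\in L^2(\mu_n)$ *converges* to $f\in L^2(\mu)$ if
$$\|u_n-g\|_{\mu_n}\to\|f-g\|_\mu\quad\text{for all }g\in C(\mathcal M).$$
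This is a form of the $TL^2$ convergence of [9]. Approximation by continuous functions shows that it preserves inner products.

*Basic notation agreement.* We write $B(x,r)$ for the intersection of $\mathcal M$ with an open Euclidean ball, and $\alpha$ for the volume of the unit ball of $\mathbb R^m$. We set
$$t=k/n,\qquad T=\log(1/t),\qquad h=(t/\alpha)^{1/m},\qquad \varepsilon(x)=h\,p(x)^{-1/m}.$$
Constants $C,c>0$, and those implicit in $\asymp$, may depend on $\mathcal M$ and $p$ but not on $n$ or $u$. All estimates are for large $n$.

### 2.2 Basic graph Laplacian constructions

Let $NN(x_i)$ be the set of $k$ nearest neighbors of $x_i$ in $X\setminus\{x_i\}$, with ties broken by index. Let $r_i$ be the Euclidean distance to the farthest of them, so that $|r_i-r_j|\le|x_i-x_j|$. For $i\ne j$, define
$$w^{knn}_{ij}=\mathbf 1\{x_j\in NN(x_i)\text{ or }x_i\in NN(x_j)\},\qquad w^{snn}_{ij}=\frac{\operatorname{card}(NN(x_i)\cap NN(x_j))}{k},$$
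and set $w_{ii}=0$. A statement without superscripts applies to both graphs. The unnormalized Laplacian is
$$\mathcal Lu(x_i)=\frac1{\nu nh^{m+2}}\sum_jw_{ij}(u_i-u_j),\qquad \nu^{knn}=\frac{\alpha}{m+2},\quad\nu^{snn}=\frac{2\alpha}{m+2}.$$
Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$, and its energy is
$$\mathcal E(u)=\langle\mathcal Lu,u\rangle_{\mu_n}=\frac{\alpha}{2\nu h^2}\cdot\frac1n\sum_ie_i,\qquad e_i:=\frac1k\sum_jw_{ij}(u_i-u_j)^2.\tag{2.1}$$
We put $\mathcal N(u)=\|u\|_{\mu_n}^2+\mathcal E(u)$.

**Lemma 2.1** (Stone [15]). *Every $y\in\mathbb R^d$ lies in at most $Ck$ of the closed balls with center $x_i$ and radius $r_i$. In particular, $\sum_jw_{ij}\le Ck$.*

Indeed, cover $\mathbb R^d$ by finitely many cones with apex $y$ and angular diameter below $\pi/3$. In each cone, only the $k$ sample points closest to $y$ can have $y$ in their ball.

### 2.3 The limit operators

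When $p$ vanishes, the domain of (1.1) matters. Let
$$\mathcal D(f)=\frac12\int_Up^{1-2/m}|\nabla f|^2\,d\mathcal V,\qquad H_{max}=\{f\in L^2(\mu)\cap H^1_{loc}(U):\mathcal D(f)<\infty\}.$$
This is a Hilbert space with squared norm $\|f\|_\mu^2+\mathcal D(f)$. For a closed subspace $H\supset C^\infty(\mathcal M)$, let $\Delta_H$ be the self-adjoint operator on $L^2(\mu)$ with quadratic form $\mathcal D|_H$. It acts by (1.1) on $U$. Its spectrum is discrete exactly when $H$ embeds compactly in $L^2(\mu)$.

Let $H_0$ be the closure of $C^\infty(\mathcal M)$, and put $\Delta_0=\Delta_{H_0}$. The space $H_0$ contains all Lipschitz functions. If $m=2$ or $Z=\emptyset$, then $H_0=H^1(\mathcal M)$ and the spectrum is discrete.

**Definition 1.** Suppose $\Delta_H$ has discrete spectrum. We write $\mathcal L\to\Delta_H$ if, almost surely, the following holds for each $l$. The eigenvalue $\lambda_l$ tends to the $l$th eigenvalue of $\Delta_H$, and every subsequence of associated unit eigenvectors has a further subsequence converging to an associated eigenfunction.

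## 3 Main results

We keep the range of $k$ used in [14].

**Assumption 1.** $(\log n)^{\frac m{m+4}}n^{\frac4{m+4}}\ll k\ll n$. Equivalently, $t\to0$ and $(\log n)/n=o(t^{1+4/m})$.

**Theorem 3.1.** *Let $\beta=\frac{2}{m(6m-1)}$. On every $\mathcal M$ there is a $C^\infty$ density with exactly one zero such that:*

1. *$\Delta_0$ has discrete spectrum, its second eigenvalue is positive, and $\mathcal L^{knn}\to\Delta_0$;*
2. *almost surely, $\lambda_l^{snn}\le(k/n)^{\beta-o(1)}$ for every fixed $l$.*

For the second result, let $m=2$. Let $\Sigma$ be a finite union of disjoint smooth closed curves that cuts $\mathcal M$ into two connected open sets $\mathcal M_\pm$, each with boundary $\Sigma$. Let $s$ be the signed distance to $\Sigma$. We say that $p$ has a *log-normal valley* if $Z=\Sigma$ and, near $\Sigma$,
$$p=g\,P(|s|),\qquad P(r)=\frac1r\exp\Big(-\frac{(\log r)^2}{2\sigma^2}\Big),$$
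with $g$ smooth and positive.

Let $\Delta_{cut}$ be the operator with form domain $H_{cut}=H^1(\mathcal M_+)\oplus H^1(\mathcal M_-)$. It imposes Neumann conditions on both sides of $\Sigma$, and its kernel is spanned by the two cluster indicators. In contrast, functions in $H_0=H^1(\mathcal M)$ cannot jump across $\Sigma$.

**Theorem 3.2.** *Suppose $p$ has a log-normal valley, and put*
$$\Theta^{knn}=8,\qquad\Theta^{snn}=6\sqrt3.$$
*For each of the two graphs:*

1. *if $\sigma^2>\log\Theta$, then $\mathcal L\to\Delta_0$;*
2. *if $\sigma^2<\log\Theta$, then $\mathcal L\to\Delta_{cut}$ and, almost surely,*
$$\lambda_2=\exp\Big(-\frac{\log\Theta-\sigma^2+o(1)}{\sigma}\sqrt{2\log(n/k)}\Big).$$

In both theorems, $\Delta_0$ has discrete spectrum and all derivatives of $p$ vanish on $Z$. Such a zero is unavoidable.

**Theorem 3.3.** *Suppose that at each point of $Z$ some derivative of $p$ is nonzero, and that $\Delta_0$ has discrete spectrum. Then $\mathcal L^{snn}\to\Delta_0$ and $\mathcal L^{knn}\to\Delta_0$.*

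Taking $Z=\emptyset$ gives, for smooth positive densities, the SNN spectral convergence anticipated in [14].

**Remark 1.** In all three theorems, Lemma 4.3 gives $\mathcal E(f)\to\mathcal D(f)$ for every $f\in C^\infty(\mathcal M)$ and both graphs. Smooth test functions therefore do not detect the difference between the limits.

This also determines the normalization. The operator in [14] is $\frac{\alpha}{2^{m+1}(m+2)}\mathcal L^{snn}$, so this factor should replace $\frac1{m+2}$ in [14, Theorem 3.1]. The computation there treats the overlap of two balls as constant on its support. We do not use that theorem.

### 3.1 Ramifications

The discrepancy has only one possible direction. Apply $(u_i-u_j)^2\le2(u_i-u_l)^2+2(u_j-u_l)^2$ to each shared neighbor $x_l$, and use Lemma 2.1. This gives $\mathcal E^{snn}\le C\mathcal E^{knn}$, hence $\lambda_l^{snn}\le C\lambda_l^{knn}$ for all $l$. The SNN graph can thus create additional bottlenecks, but cannot remove any. In Theorem 3.1 the additional bottlenecks are spurious. In Theorem 3.2 there is just one, and it is the boundary between the clusters.

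**Corollary 3.4.** *Let $\log8<\sigma^2<\log(6\sqrt3)$, for example $\sigma=3/2$. Label the sample by the sign of a second eigenvector orthogonal to the constants. There is a flat torus with a log-normal valley on which, almost surely and up to exchanging labels, the misclassified fraction tends to $0$ for SNN and to $1/2$ for $k$-NN.*

*Proof.* Take $\mathcal M=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/L\mathbb Z)\subset\mathbb R^4$ and $p(x,y)=q(x)/L$. Here $q$ is a $\pi$-periodic density with log-normal valleys at $0$ and $\pi$. By Theorem 3.2, the SNN eigenvector has limit points $\pm(\mathbf 1_{\mathcal M_+}-\mathbf 1_{\mathcal M_-})$.

The limit points of the $k$-NN eigenvector are second eigenfunctions of $\Delta_0$. Separation of variables gives
$$-\phi''+(2\pi j/L)^2\phi=(2\lambda/L)\,q\phi,\qquad j\in\mathbb Z.$$
For $j=0$, the least positive value of $2\lambda/L$ does not depend on $L$. For $j\neq0$, the least value increases strictly with $|j|$, has a positive eigenfunction, and is $O(L^{-2})$ when $|j|=1$. So for large $L$, every second eigenfunction has the form $\phi(x)\cos(2\pi y/L-c)$ with $\phi>0$. Its sign bisects each cluster. ∎

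### 3.2 Outline of the proofs

Away from $Z$, both energies converge to $\mathcal D$. Two questions remain: whether an eigenvector can concentrate near $Z$, and whether it can jump across $Z$. We interpolate graph functions to the manifold and reduce spectral convergence to these two questions (Proposition 4.4). We then answer them by counting the pairs and triples of points that span a valley.

#### 3.2.1 Local Riemannian geometry

We use the following standard facts, uniformly at small scales (see [2, 10]):
$$|x-y|\le d(x,y)\le|x-y|+C|x-y|^3,\qquad\mathcal V(B(x,r))=(1+O(r^2))\alpha r^m.\tag{3.1}$$
The Jacobian of $\exp_x$ at $\xi$ is $1+O(|\xi|^2)$. Along a short unit-speed geodesic from $x$, the Euclidean distance to $x$ grows at a rate in $[1/2,1]$. In particular, small spheres centered on $\mathcal M$ have volume zero.

#### 3.2.2 A measure concentration result

Fix a continuous function $s$ on $\mathcal M$. Let $\mathcal S$ consist of the intersections of two sets, each of which is an open or closed Euclidean ball, an axis-parallel box, or the preimage of an interval under $s$. This class has finite VC dimension. The relative Vapnik–Chervonenkis inequalities [1, Theorem 5.1] give, with probability at least $1-n^{-2}$,
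$$|\mu_n(S)-\mu(S)|\le C\sqrt{\mu(S)\frac{\log n}n}+C\frac{\log n}n\qquad\text{for all }S\in\mathcal S.$$
By Assumption 1 and Borel–Cantelli, almost surely
$$|\mu_n(S)-\mu(S)|\le o(1)\big(\mu(S)+t^{1+4/m}\big)\quad\text{uniformly in }S\in\mathcal S.\tag{3.2}$$
We fix a sample sequence for which (3.2) holds and $\mu_n\to\mu$ weakly. Everything below is deterministic. Since $\mu$ has full support, (3.2) gives
$$\max_ir_i\to0,\qquad\mu(B(x_i,r_i))=(1+o(1))\,t\quad\text{uniformly in }i.\tag{3.3}$$

## 4 Main proof

Let $\rho:\mathcal M\to(0,\infty)$ be a function and $\Omega\subset\mathcal M$ an open set, both depending on $n$. Write
$$B_x=B(x,\rho(x)),\qquad N_x=\operatorname{card}(X\cap B_x),\qquad\bar p(x)=\sup_{B(x,2\rho(x))}p.$$

**Definition 2.** The pair $(\rho,\Omega)$ is *admissible* if:

* **(A1)** $\rho$ is $\frac14$-Lipschitz for the Euclidean distance, and $\max\rho\to0$. Each compact $F\subset U$ eventually lies in $\Omega$, and $\rho\asymp h$ on $F$, with constants depending on $F$.
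* **(A2)** For $x\in\Omega$ and $y\in B_x$, we have $\mu(B(y,\rho(x)/4))\ge c\,\bar p(x)\rho(x)^m\ge c'\,t^{1+4/m}$.
* **(A3)** For $x\in\Omega$ and distinct $x_i,x_j\in B_x$, we have $w_{ij}^{snn}\ge c$.

By (3.2), $N_x\asymp n\bar p\rho^m$ on $\Omega$. With $\psi_j(x)=(\rho(x)-|x-x_j|)_+$, define an interpolant and its residual on $\Omega$ by
$$Iu(x)=\frac{\sum_j\psi_j(x)u_j}{\sum_j\psi_j(x)},\qquad Ru(x)=\frac1{N_x}\sum_{x_j\in B_x}(u_j-Iu(x))^2.$$

**Lemma 4.1.** *Let $(\rho,\Omega)$ be admissible. Put $\omega^{knn}=1$ and $\omega^{snn}=\min(1,\bar p\rho^m/t)$. Then*
$$\int_\Omega\omega\,\big(Ru+\rho^2|\nabla Iu|^2\big)\,\bar p\,d\mathcal V\le Ch^2\mathcal E(u),\qquad\int_\Omega(Iu)^2d\mu\le C\|u\|_{\mu_n}^2.\tag{4.1}$$
*If $B(x_i,\rho(x_i)/2)\subset A\subset\Omega$ for all $i$ in an index set $G$, and $g\in C(\mathcal M)$, then*
$$\frac1n\sum_{i\in G}(u_i-g(x_i))^2\le C\int_A\big((Iu-g)^2+Ru\big)d\mu+o(1).\tag{4.2}$$
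*The last term does not depend on $u$ and is absent for $g=0$. Finally, if $x,y\in\Omega$ and $w_{ij}\ge w>0$ for all distinct $x_i\in B_x$, $x_j\in B_y$, then*
$$(Iu(x)-Iu(y))^2\le\frac{Ck}{wN_xN_y}\sum_{x_i\in B_x}e_i.\tag{4.3}$$

The next lemma provides admissible pairs for both examples.

**Lemma 4.2.** *Suppose that $\tau=o(t)$, $h\ll b\ll1$, $\tau b^m\ge t^{1+4/m}$, and $|\nabla\log p|\le1/b$ on $\{p>\tau\}$. For a small constant $c_0$, the pair*
$$\rho=c_0\min(b,\varepsilon),\qquad\Omega=\{p>3\tau\}$$
*is admissible. For $x\in\Omega$, we have $\bar p(x)\asymp p(x)$, and the sample points in $B_x$ all belong to each other's neighbor lists.*

Call a sequence $u_n$ *bounded* if $\sup_n\mathcal N(u_n)<\infty$, and *tight* if
$$\lim_{r\to0}\limsup_n\frac1n\sum_{x_i\in Z_r}u_n(x_i)^2=0.$$
We allow $n$ to run through a subsequence.

**Lemma 4.3.** *(a) Let $f\in C^\infty(U)$ and $L<\infty$. The part of $\mathcal E(f)$ coming from pairs with $|f(x_i)-f(x_j)|\le L|x_i-x_j|$ has upper limit at most $\mathcal D(f)$.*

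*(b) Let $(\rho,\Omega)$ be admissible and $u_n$ bounded. Along a subsequence, $Iu_n$ converges in $L^2_{loc}(U)$ and weakly in $H^1_{loc}(U)$. Any such limit $f$ lies in $H_{max}$, and $\mathcal D(f)\le\liminf\mathcal E(u_n)$ along that subsequence. If $u_n$ is also tight, then $u_n$ converges to $f$ along it.*

The three lemmas are proved in the Appendix.

**Proposition 4.4.** *Suppose that $\Delta_H$ has discrete spectrum, an admissible pair is given, and:*

* **(C1)** *$\limsup\mathcal E(f)\le\mathcal D(f)$ on a dense subspace of $H$ consisting of bounded functions continuous on $U$;*
* **(C2)** *every bounded sequence is tight, and its limits in Lemma 4.3(b) belong to $H$.*

*Then $\mathcal L\to\Delta_H$. For $H=H_0$, condition (C1) always holds.*

*Proof.* Let $\lambda_l(H)$ be the eigenvalues of $\Delta_H$. On a finite-dimensional subspace of the space in (C1), the forms $\mathcal E$ are bounded, so the upper bound is uniform on the unit sphere. The min–max principle gives $\limsup\lambda_l\le\lambda_l(H)$.

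The first $l$ orthonormal eigenvectors are therefore bounded. By (C2) and Lemma 4.3(b), any subsequence has a further subsequence along which the eigenvalues converge and the eigenvectors converge to orthonormal $f_1,\dots,f_l\in H$. These satisfy
$$\mathcal D\Big(\sum_jc_jf_j\Big)\le\sum_jc_j^2\lim\lambda_j.$$
Hence $\lambda_l(H)\le\lim\lambda_l$. Since $\mathcal D(f_j)\le\lambda_j(H)$ for every $j$, induction shows that the $f_j$ are eigenfunctions. The last assertion follows from Lemma 4.3(a). ∎

### 4.1 Proof of Theorem 3.1

*The density.* Put $\kappa=4/(6m-1)$, so that
$$3\kappa=\frac2m+\beta,\qquad\Big(3-\frac1m\Big)\kappa=\frac2m-\beta,\qquad\kappa<\frac1m.\tag{4.4}$$
Choose a smooth, even, $1$-periodic function $\Lambda$, nonincreasing on $[0,\frac12]$, with
$$\Lambda=3\text{ on }[0,0.05],\qquad\Lambda=1\text{ on }[0.08,0.38],\qquad\Lambda=0\text{ on }[0.4,0.5].$$
Fix $x_\star\in\mathcal M$, and put $s=d(\cdot,x_\star)$ and $z=1/s$. Let $p$ be any density that is smooth and positive away from $x_\star$ and satisfies
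$$p=\exp\big(-z(1+\kappa\Lambda(z))\big)\quad\text{near }x_\star.$$
All derivatives tend to zero at $x_\star$, so $p\in C^\infty(\mathcal M)$.

For a large integer $j$, write $\zeta=z-j$ and call $\{|\zeta|\le\frac12\}$ the $j$th *shell*. It has a valley in the middle and a ridge at each end. For $|\zeta|,|\zeta'|\le1$, we have $p\asymp e^{-j(1+\kappa\Lambda(\zeta))}$, and the levels $\zeta,\zeta'$ are at distance $(1+O(1/j))j^{-2}|\zeta-\zeta'|$.

*Step 1: the SNN spectrum collapses.* Let $T-2\sqrt T\le j\le T-\sqrt T$ and $E_j=\{z>j\}$. We bound the total weight leaving $E_j$.

Since $p\ge t^{1/2}$ on $\{s\ge10/T\}$, (3.3) gives $\max r_i\le C/T$. By (3.1), Euclidean and geodesic distances between neighbors then differ by $o(j^{-2})$.

For fixed $\gamma>0$, a ball of radius $\gamma j^{-2}$ inside $\{0.4\le|\zeta|\le0.6\}$ has mass at least $c_\gamma j^{-2m}e^{-j}\gg t$. So $r_i$ is at most the radial distance from $x_i$ to the level $|\zeta|=0.4$ on its own side, plus $o(j^{-2})$. Consequently, if $x_l\in NN(x_i)$ and $\zeta_i\ge0$, then
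$$\zeta_l\ge2\min(\zeta_i,0.4)-0.4-o(1).$$
The reflected inequality holds for $\zeta_i\le0$.

Suppose $x_i$ and $x_{i'}$ lie on opposite sides of $\{z=j\}$ and share the neighbor $x_l$. Name them so that $x_l$ is on the side of $x_{i'}$. Then
$$2|\zeta_i|+|\zeta_l|\le0.4+o(1),\qquad2\min(|\zeta_{i'}|,0.4)\le0.4+|\zeta_l|+o(1).$$
Thus either $|\zeta_i|\le0.05$, or all three points lie in $\{|\zeta|\le0.38\}$.

By (3.2) and (4.4), the set $\{|\zeta|\le0.05\}$ contains at most $kt^{3\kappa-o(1)}$ sample points. By Lemma 2.1, each of them serves as $x_i$ in at most $Ck^2$ triples. The set $\{|\zeta|\le0.38\}$ contains at most $kt^{\kappa-o(1)}$ points. Altogether there are at most $k^3t^{3\kappa-o(1)}$ triples, each contributing weight $1/k$. Hence
$$\mathcal E^{snn}(\mathbf 1_{E_j})\le\frac{Ck^2t^{3\kappa-o(1)}}{n^2t^{1+2/m}}=t^{1+\beta-o(1)}.$$

Each annulus $E_j\setminus E_{j+1}$ contains a ridge, so its $\mu_n$-mass is at least $t$. The min–max principle, applied to the indicators of $l$ such annuli, gives $\lambda_l^{snn}\le t^{\beta-o(1)}$.

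*Step 2: the $k$-NN graph links consecutive ridges.* From now on, $\mathcal E=\mathcal E^{knn}$. Take $\tau=t^{1+3/m}$ and $b=T^{-4}$. On $\{p>\tau\}$ we have $z\le3T$ and $|\nabla\log p|\le CT^3$, so Lemma 4.2 applies. Since $\kappa<1/m$, we have $\Omega\supset\{z\le T+4\}$.

Let $v=Iu$. Using polar coordinates at $x_\star$, regard its restriction $v(z)$ to a level set as an element of $L^2(S^{m-1})$. Fix a large $j_0$, and let $j_0\le j\le T+3$. The coefficient of $|\nabla v|^2$ in (4.1), divided by $h^2$, is comparable to
$$\min\big(p^{1-2/m},\ p\,T^{-8}e^{2T/m}\big),$$
which is nondecreasing in $p$. If $p\ge q$ between two levels $z,z'$ of shell $j$, Cauchy–Schwarz along rays therefore gives
$$\|v(z)-v(z')\|^2\le Cj^C\,q^{-1}\max\big(q^{2/m},\,T^8e^{-2T/m}\big)\,\mathcal E(u).\tag{4.5}$$
We claim that
$$\|v(j+\tfrac12)-v(j-\tfrac12)\|^2\le Cj^Ce^{(1-\beta)j}\,\mathcal E(u).\tag{4.6}$$

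If $T\ge(1+\kappa/2)j$, use (4.5) with $q=ce^{-(1+3\kappa)j}$. The maximum is at most $Cj^8e^{-(2+\kappa)j/m}$, and $1+3\kappa-(2+\kappa)/m=1-\beta$ by (4.4).

Suppose instead that $T<(1+\kappa/2)j$. On each of the two ranges $0.1\le|\zeta|\le0.5$, use (4.5) with $q=ce^{-(1+\kappa)j}$. The resulting exponent is $1+\kappa-2/m\le1-\beta$.

It remains to cross the middle of the valley. Let $y_\pm$ lie on a common ray at $\zeta=\pm0.1$. On $\{|\zeta|\le0.38\}$ we now have $p=o(t)$, so $\rho(y_\pm)=c_0b=o(j^{-2})$. For $x_i\in B_{y_+}$, the ball $B(x_i,j^{-2}/4)$ contains $B_{y_-}$ and lies in $\{|\zeta|\le0.38\}$. Its mass is $o(t)$, so every sample point of $B_{y_-}$ belongs to $NN(x_i)$. Since $N_{y_\pm}\ge cnT^{-4m}e^{-(1+\kappa)j}$, (4.3) and (2.1) give
$$(v(y_+)-v(y_-))^2\le CT^{8m}e^{2(1+\kappa)j}t^{1+2/m}\mathcal E(u)\le Cj^Ce^{(1+2\kappa-2/m)j}\mathcal E(u).$$
As $1+2\kappa-2/m\le1-\beta$, this proves (4.6).

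*Step 3: tightness.* The trace inequality on a fixed annulus gives $\|v(j_0-\frac12)\|^2\le C\mathcal N(u)$. Summing the square roots of (4.6), we obtain
$$\|v(j\pm\tfrac12)\|^2\le Cj^Ce^{(1-\beta)j}\mathcal N(u).$$
Let $z$ be a level in shell $j$, and let $z^*$ be the nearer end of the shell. Between them $p\ge cp(z)$, and $p(z)\le Ce^{-j}$. So (4.5) gives $p(z)\|v(z)-v(z^*)\|^2\le Cj^Ce^{-2j/m}\mathcal E(u)$. Therefore
$$\int_{\text{shell }j}v^2\,d\mu\le Cj^Ce^{-\beta j}\mathcal N(u).\tag{4.7}$$
By (4.1) and (4.2), for every fixed large $J$,
$$\frac1n\sum_{J\le z(x_i)\le T+1}u_i^2\le C\big(e^{-\beta J/2}+h^2\big)\mathcal N(u).\tag{4.8}$$

The core $\{z>T+1\}$ has mass $o(t)$, so it contains at most $k/2$ sample points. Each of them has at least $k/2$ neighbors outside the core. By (3.3), these neighbors lie in $\{J\le z\le T+1\}$. Averaging over them gives
$$u_i^2\le4e_i+\frac4k\sum_{J\le z(x_l)\le T+1}u_l^2.$$
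Summing over the core extends (4.8) to all of $\{z\ge J\}$. Bounded sequences are therefore tight.

*Step 4: the limit space.* We have $H_{max}=H_0$. To see this, truncate $f\in H_{max}$, multiply by cutoffs that vanish near $x_\star$, and mollify. The cutoffs can be chosen with $\int|\nabla\chi|^2d\mathcal V\to0$, because a point has zero capacity when $m\ge2$.

For smooth $f$, estimate (4.5) holds for all $j\ge j_0$, with $f,\mathcal D(f)$ in place of $v,\mathcal E(u)$ and without the term involving $T$. The first case of Step 2 then gives (4.7) for all $j\ge j_0$, with $\|f\|_\mu^2+\mathcal D(f)$ in place of $\mathcal N(u)$. Together with Rellich's theorem away from $x_\star$, this shows that $H_0$ embeds compactly in $L^2(\mu)$.

Since $U$ is connected, the kernel of $\Delta_0$ consists of the constants. Proposition 4.4 completes the proof. ∎

**Remark 2.** The SNN graph in this example is connected. The balls $B_x$ form overlapping SNN cliques that cover the connected set $\{z\le T+2\}$. Each point of the core has a neighbor $x_l$ outside the core, which it shares with the other points of $B_{x_l}$.

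### 4.2 Proof of Theorem 3.2

*The width of the valley.* Define $\delta<1$ and $a$ by
$$\delta^2P(\delta)=t,\qquad a=\sigma^{-2}\log(1/\delta)-1.$$
Then $a\sim\sqrt{2T}/\sigma$ and $\delta\asymp e^{-\sigma^2a}=t^{o(1)}$. A direct calculation gives
$$P(\theta\delta)=t\delta^{-2}\,\theta^a\,e^{-(\log\theta)^2/(2\sigma^2)}.\tag{4.9}$$

Fix a small $\gamma\in(0,0.01)$. We write $Q$ for a factor $e^{C\gamma a}$, where $C$ is independent of $\gamma$ and may change from line to line. For large $n$, this factor absorbs powers of $a$ and constants depending on $\gamma$. We take $\gamma$ small enough that $Q\delta\to0$.

Put $\theta_i=s(x_i)/\delta$. For any fixed $\eta>0$, a ball of radius at most $\delta$ inside $\{|s|\le(1-\eta)\delta\}$ has mass $O(t(1-\eta)^a)=o(t)$. A ball of radius $\eta\delta$ inside $\{|s|\ge(1+\eta)\delta\}$ has mass at least $c_\eta t(1+\eta)^a\gg t$. By (3.1) and (3.3),
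$$r_i=\big((1-|\theta_i|)_++o(1)\big)\delta\quad\text{uniformly in }i.\tag{4.10}$$

*Step 1: an upper bound for the cut.* Fix $\theta\in(0,2]$. By (3.2) and (4.9), the strip $\{|s|\le\theta\delta\}$ contains at most $Ck\delta^{-1}\theta^a$ sample points. At most $Ck\theta^a$ of them lie in any ball of radius $3\delta$.

If $x_l\in NN(x_i)$ lies on the opposite side of $\Sigma$ from $x_i$, then (4.10) gives
$$2|\theta_i|+|\theta_l|\le1+o(1).$$
It follows that
$$|\theta_i\theta_l|\le\max_{0\le\theta\le1}\frac{\theta(1-\theta)}2+o(1)=\frac18+o(1).$$
Suppose in addition that $x_l\in NN(x_j)$, with $x_j$ on the same side as $x_l$. Then $2|\theta_j|\le1+|\theta_l|+o(1)$, and so
$$|\theta_i\theta_l\theta_j|\le\max_{0\le\theta\le1}\frac{\theta(1-\theta^2)}4+o(1)=\frac1{6\sqrt3}+o(1).$$

Round each $|\theta|$ up to a positive multiple of $\gamma$, and apply the strip counts to each of the finitely many resulting classes. There are at most $Qk^2\delta^{-1}8^{-a}$ crossing pairs and at most $Qk^3\delta^{-1}(6\sqrt3)^{-a}$ crossing triples. A triple contributes SNN weight $1/k$, and $n^2h^4\asymp k^2$. For both graphs, therefore,
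$$\mathcal E(\mathbf 1_{\mathcal M_+})\le Q\,\delta^{-1}\Theta^{-a}.\tag{4.11}$$

*Step 2: estimates on each side.* Take $\tau=t6^{-a}$ and $b=\delta/a^2$. By (4.9), $p>\tau$ implies $|s|\ge e^{-2\sigma^2}\delta/7$, and hence $|\nabla\log p|\le Ca/\delta$. Lemma 4.2 applies, and $\Omega\supset\{|s|\ge\delta/6\}$.

Both $\omega$ and $p\rho^2/h^2$ are at least $c\min(1,pb^2/t)$. This minimum equals $1$ for $|s|\ge2\delta$, and it is at least $Q^{-1}$ for $|s|\ge(1-2\gamma)\delta$. With $v=Iu$, (4.1) gives
$$\int_{|s|\ge2\delta}|\nabla v|^2d\mathcal V\le C\mathcal E(u),\qquad\int_{|s|\ge(1-2\gamma)\delta}\Big(|\nabla v|^2+\frac{p\,Ru}t\Big)d\mathcal V\le Q\mathcal E(u).\tag{4.12}$$

Use normal coordinates in a fixed tube $\{|s|\le r_0\}$, and let $v(r)\in L^2(\Sigma)$ be the restriction of $v$ to $\{s=r\}$. If $r,r'$ have the same sign and $(1-2\gamma)\delta\le|r|\le|r'|\le r_0$, Cauchy–Schwarz gives
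$$\|v(r)-v(r')\|^2\le C(|r'|+Q\delta)\,\mathcal E(u).\tag{4.13}$$
By the trace inequality at $|s|=r_0$, we also have $\|v(r)\|^2\le C\mathcal N(u)$ throughout this range.

*Step 3: the matching lower bound.* Fix a level $\theta$ with $1/5\le|\theta|<1$. For $y\in\Sigma$, let $y_\theta$ be the point at signed distance $\theta\delta$ on the normal through $y$, and put $D_\theta(y)=X\cap B_{y_\theta}$. Here $\rho(y_\theta)=c_0b=o(\delta)$, and
$$\operatorname{card}D_\theta(y)\asymp ka^{-4}|\theta|^a.$$
Say that $\theta$ *sees* $\theta'$ if $|\theta-\theta'|<1-|\theta|$. By (4.10), each point of $D_\theta(y)$ then has every point of $D_{\theta'}(y)$, other than itself, as a neighbor.

Suppose that, for every $y$, all weights between $D_\theta(y)$ and $D_{\theta'}(y)$ are at least $w$. A sample point belongs to $D_\theta(y)$ for a set of $y$ of length at most $C\delta$. Integrating (4.3) over $\Sigma$ gives
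$$\|v(\theta\delta)-v(\theta'\delta)\|^2\le\frac{Q\delta}{w\,|\theta\theta'|^a}\,\mathcal E(u).\tag{4.14}$$

For the $k$-NN graph, use the chain of levels
$$1-\gamma,\qquad\tfrac14,\qquad-(\tfrac12-\gamma),\qquad-(1-\gamma).$$
The second level sees the first and the third, and the third sees the fourth. So $w=1$ on each link. The three products $|\theta\theta'|$ are $\frac14,\frac18,\frac12$, up to $O(\gamma)$.

For the SNN graph, put $\theta_*=1/\sqrt3$ and use the chain
$$1-\gamma,\qquad\frac{1-\theta_*}2-\gamma,\qquad-\Big(\frac{1+\theta_*}2-\gamma\Big),\qquad-(1-\gamma).$$
Both ends of the first link see $1-\gamma$, and both ends of the last link see $-(1-\gamma)$. These two links have $w\ge Q^{-1}$ and $|\theta\theta'|>1/6$. Both ends of the middle link see $-\theta_*$. This link has $w\ge Q^{-1}\theta_*^a$ and $|\theta\theta'|=\frac16-O(\gamma)$.

For either graph, $w|\theta\theta'|^a\ge Q^{-1}\Theta^{-a}$ on all three links. Combining (4.13) and (4.14) gives, for each fixed $r\in(0,r_0]$,
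$$\|v(r)-v(-r)\|^2\le C\big(r+Q\,\delta\,\Theta^a\big)\,\mathcal E(u).\tag{4.15}$$

*Step 4: tightness.* By (4.2) and Step 2, for fixed $r\le r_0/2$,
$$\frac1n\sum_{(1-\gamma)\delta\le|s(x_i)|\le r}u_i^2\le C(r+Qt)\,\mathcal N(u).\tag{4.16}$$
Now let $|\theta_i|<1-\gamma$, and let $y\in\Sigma$ be the foot of the normal through $x_i$. Put $D=D_{\pm(1-\gamma/2)}(y)$, choosing the side of $x_i$. By (4.10), the points of $D$ are neighbors of $x_i$ and of one another. So $w_{ij}\ge Q^{-1}$ for $x_j\in D$ in both graphs, and
$$u_i^2\le Qe_i+\frac2{\operatorname{card}D}\sum_{x_j\in D}u_j^2.$$
A given $x_j$ occurs here for at most $Ck(1-\gamma)^a=o(\operatorname{card}D)$ indices $i$, and it is among the points counted in (4.16). Summing over $i$ extends (4.16) to all points with $|s|\le r$. Since $Qt\to0$, bounded sequences are tight.

Their limits have finite $\mathcal D$, and they lie in $L^2(d\mathcal V)$ by Step 2. Hence they belong to $H_{cut}$.

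*Step 5: the two regimes.* Suppose $\sigma^2>\log\Theta$. For small $\gamma$ we have $Q\delta\Theta^a\to0$. By (4.15), every limit $f$ of a bounded sequence satisfies $\|f(r)-f(-r)\|^2\le Cr$. Its two traces on $\Sigma$ agree, so $f\in H^1(\mathcal M)=H_0$. Proposition 4.4 gives $\mathcal L\to\Delta_0$.

Suppose $\sigma^2<\log\Theta$. Then (4.11) gives $\mathcal E(\mathbf 1_{\mathcal M_+})\to0$. The functions $f_+\mathbf 1_{\mathcal M_+}+f_-\mathbf 1_{\mathcal M_-}$, with $f_\pm\in C^\infty(\mathcal M)$, are dense in $H_{cut}$. For such a function, the crossing pairs contribute $O(\mathcal E(\mathbf 1_{\mathcal M_+}))$, and Lemma 4.3(a) covers the remaining pairs. Thus (C1) holds, and $\mathcal L\to\Delta_{cut}$.

Testing with the centered indicator gives $\lambda_2\le Q\delta^{-1}\Theta^{-a}$. Conversely, take a unit second eigenvector orthogonal to the constants. Each of its limit points is constant on each side of $\Sigma$, with mean zero and norm one, so its jump is bounded below. Then (4.15) gives $c\le Q\delta\Theta^a\lambda_2$. Since $\gamma$ is arbitrary,
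$$\lambda_2=\exp\big(-(\log\Theta-\sigma^2+o(1))\,a\big),$$
which is the stated formula. ∎

### 4.3 Proof of Theorem 3.3

By compactness, there is an integer $q_0$ such that the Taylor polynomial of $p\circ\exp_x$ of degree $q_0$ has norm at least $c$ for all $x$. Let $A_q(x)$ be the norm of its homogeneous part of degree $q$, and put
$$\Phi(x,r)=\sum_{q\le q_0}A_q(x)r^q.$$
For small $r$ we have $\Phi(x,r)\ge cr^{q_0}$, while the Taylor remainder is $O(r^{q_0+1})$. Rescale to the unit ball and use the equivalence of norms on polynomials of degree at most $q_0$. This gives
$$\sup_{B(x,r)}p\ \asymp\ r^{-m}\mu(B(x,r))\ \asymp\ \Phi(x,r).\tag{4.17}$$
Also, $\theta^{q_0}\Phi(x,r)\le\Phi(x,\theta r)\le\Phi(x,r)$ for $0<\theta\le1$.

Define $r(x)$ by $\mu(B(x,r(x)))=t$. This function is $1$-Lipschitz. Take $\rho=c_0r(\cdot)$ with $c_0$ small, and $\Omega=\mathcal M$. Then (A1) holds. For $y\in B_x$, (4.17) gives
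$$\mu(B(y,\rho(x)/4))\asymp\rho(x)^m\sup_{B(y,3\rho(x))}p\ \ge\ \bar p(x)\rho(x)^m\asymp t,$$
which is (A2). Moreover, $\mu(B(x,3\rho(x)))\le Cc_0^mt\le t/2$. So the sample points in $B_x$ all belong to each other's lists. There are at least $ck$ of them, and (A3) follows.

For this pair, $\omega\asymp1$ and $\bar p\rho^2/h^2\asymp\bar p^{\,1-2/m}\ge p^{1-2/m}$. If $u_n$ is bounded, (4.1) shows that the Lipschitz functions $Iu_n$ are bounded in $H_0$. They are therefore precompact in $L^2(\mu)$, with all limits in $H_0$. Tightness follows from (4.2) with $A=Z_{2r}$ and $g=0$. Proposition 4.4 now applies to both graphs. ∎

## 5 Conclusion

For smooth densities with a discrete limit spectrum, the agreement between SNN and $k$-NN Laplacians survives zeros of finite order. In every dimension $m\ge2$, it can fail at a single zero of infinite order. The SNN graph may then lose the limit spectrum altogether, or, on a surface, recover a cluster boundary that the $k$-NN graph loses.

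We have not treated the critical values $\sigma^2=\log\Theta$ or normalized Laplacians. The separation in Theorem 3.2 also develops more slowly than any power of $n/k$, and its size for moderate samples remains to be determined.

## 6 Appendix

### 6.1 Proof of Lemma 4.1

By (A2) and (3.2), $\sum_j\psi_j(x)\ge c\rho(x)N_x$. Thus $Iu(x)$ is an average over $X\cap B_x$ with weights at most $C/N_x$. Jensen's inequality gives (4.3), and also
$$Ru(x)\le\frac C{N_x^2}\sum_{x_i,x_j\in B_x}(u_i-u_j)^2.\tag{6.1}$$
Almost everywhere, $\nabla Iu=\sum_j\nabla\psi_j\,(u_j-Iu)/\sum_j\psi_j$ and $|\nabla\psi_j|\le2\cdot\mathbf 1\{x_j\in B_x\}$. Hence $\rho^2|\nabla Iu|^2\le C\,Ru$.

Write $\langle\phi\rangle_x$ for the mean of a function $\phi\ge0$ over $X\cap B_x$. For the SNN graph, (A3) and (6.1) give $Ru\le C(k/N_x)\langle e\rangle_x$. For the $k$-NN graph, averaging over the at least $ck$ shared neighbors of $x_i,x_j\in B_x$ gives $(u_i-u_j)^2\le C(e_i+e_j)$. In both cases, $\omega\,Ru\le C\langle e\rangle_x$.

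If $x_i\in B_x$, then $\frac34\rho(x)\le\rho(x_i)\le\frac54\rho(x)$. Since $\bar p/N_x\asymp1/(n\rho^m)$, Fubini's theorem gives
$$\int_\Omega\langle\phi\rangle_x\,\bar p\,d\mathcal V\le\frac Cn\sum_i\phi_i.$$
Taking $\phi=e$ and $\phi=u^2$ proves (4.1).

Finally, let $i\in G$ and $B_i'=B(x_i,\rho(x_i)/2)$. For $x\in B_i'$, we have $x_i\in B_x$ and $B(x_i,\rho(x)/4)\subset B_i'$. So (A2) gives $N_x\le Cn\mu(B_i')$, and therefore
$$\frac1n\sum_{i\in G}\phi_i\le C\int_A\langle\phi\rangle_x\,d\mu.$$
Take $\phi=(u-g)^2$ and use the uniform continuity of $g$ to obtain (4.2). ∎

### 6.2 Proof of Lemma 4.2

Put $\hat p=\max(p,\tau)$. Then $\log\hat p$ is $1/b$-Lipschitz for the geodesic distance. Where $\varepsilon<b$, we have $p>\tau$ and $|\nabla\varepsilon|\le\varepsilon/(mb)\le1$. This gives (A1) for small $c_0$. For $x\in\Omega$, we have $p=\hat p\asymp p(x)$ within distance $b$ of $x$. This gives (A2) and $\bar p\asymp p$.

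Let $x_i,x_j\in B_x$, and write $\rho=\rho(x)$. For small $c_0$ we have $\mu(B(x_i,32\rho))\le Cc_0^mt\le t/2$, so $r_i\ge32\rho$. In particular, $x_j\in NN(x_i)$. Since $r_j\ge r_i-2\rho$, every sample point of $B'=B(x_i,r_i-4\rho)$ other than $x_i,x_j$ is a shared neighbor.

In normal coordinates at $x_i$, consider the map $\xi\mapsto(1-8\rho/r_i)\xi$. By Section 3.2.1, it sends $B(x_i,r_i)$ into $B'$, moves points by at most $16\rho\le b$, and has Jacobian at least $c$. Hence
$$\int_{B'}\hat p\,d\mathcal V\ge c\,\mu(B(x_i,r_i))\ge ct.$$
Since $\hat p\le p+\tau$ and $\tau=o(t)$, we get $\mu(B')\ge ct$. Now (3.2) gives (A3). ∎

### 6.3 Proof of Lemma 4.3

Let $K^{knn}=\mathbf 1_{(-\infty,1)}$. Let $K^{snn}(r)$ be $\alpha^{-1}$ times the volume of the intersection of two unit balls of $\mathbb R^m$ with centers at distance $r_+$. Both functions are nonincreasing, and
$$\int_{\mathbb R^m}K(|\xi|)\,\xi_1^2\,d\xi=\nu.$$
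For SNN, this holds because $K(|\cdot|)/\alpha$ is the density of a sum of two independent uniform points of the unit ball.

Fix a compact $F\subset U$. Constants in the local estimates below may depend on $F$. By (3.3), $r_i=(1+o(1))\varepsilon(x_i)$ uniformly near $F$. Apply (3.2) to intersections of two balls. For each $\gamma>0$, all $x_i\in F$ and all $j\neq i$, we eventually have
$$K(d_{ij}+\gamma)-\gamma\ \le\ w_{ij}\ \le\ K(d_{ij}-\gamma)+\gamma\mathbf 1\{d_{ij}\le3\},\qquad d_{ij}:=\frac{d(x_i,x_j)}{\varepsilon(x_i)}.\tag{6.2}$$

*Part (a).* Take $F=\mathcal M\setminus Z_r$, and cut $\mathbb R^d$ into cubes of side $\gamma h$. For $x_i\in F$, only $O_\gamma(1)$ cubes contain points adjacent to $x_i$. On each of them, $\mu_n$ and $\mu$ differ by $o(t)$, while $d_{ij}$ and $(f(x_j)-f(x_i))/h$ vary by $O(\gamma)$. Use (6.2), and let $\gamma\to0$ after $n\to\infty$. Uniformly for $x_i\in F$, this gives
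$$\frac1{nh^{m+2}}\sum_jw_{ij}(f(x_i)-f(x_j))^2\le\nu\,p(x_i)^{-2/m}|\nabla f(x_i)|^2+o(1).$$
These indices therefore contribute at most $\mathcal D(f)+o(1)$ to $\mathcal E(f)$.

An edge with one endpoint in $Z_r$ has both endpoints in $Z_{2r}$, and its length is at most $r_i+r_j$. Lemma 2.1 gives $\sum_{x_i\in Z_{2r}}r_i^m\le Ck\,\mathcal V(Z_{3r})$. By the degree bound and Hölder's inequality, the remaining pairs in the statement contribute at most
$$\frac{CL^2}{nh^2}\sum_{x_i\in Z_{2r}}r_i^2\le CL^2\,\mathcal V(Z_{3r})^{2/m},$$
with $C$ independent of $r$. Let $r\to0$.

*Part (b).* By (A1) and (4.1), $Iu_n$ is bounded in $H^1_{loc}(U)$, and $Ru_n\to0$ in $L^1_{loc}(U)$. Rellich's theorem gives a convergent subsequence. Its limit $f$ lies in $L^2(\mu)$ by (4.1).

Fix an open set $O\Subset U$ and a small $\gamma>0$. Let $\bar u_n(x)$ be the mean of $u_n$ over $X\cap B(x,\gamma h)$. Near $\overline O$ we have $|\bar u_n-Iu_n|^2\le C_\gamma Ru_n$, so $\bar u_n\to f$ in $L^2$ there. For $x\in B(x_i,\gamma h)$, the number of points in this mean is $(1+o(1))n\mu(B(x_i,\gamma h))$.

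Put $K_\gamma(r)=(K(r+C\gamma)-\gamma)_+$. Jensen's inequality and (6.2) give
$$(1+o(1))\,\mathcal E(u_n)\ge\frac1{2\nu h^{m+2}}\int_O\int_{\mathcal M}K_\gamma\Big(\frac{d(x,y)}{\varepsilon(x)}\Big)(\bar u_n(y)-\bar u_n(x))^2\,d\mu(y)\,d\mu(x).$$
Up to a factor $1+o(1)$, the right side equals
$$\frac1{2\nu}\int_O\int_{T_x\mathcal M}K_\gamma\big(p(x)^{1/m}|\xi|\big)\Big(\frac{\bar u_n(\exp_xh\xi)-\bar u_n(x)}h\Big)^2p(x)^2\,d\xi\,d\mathcal V(x).$$
The geodesic flow preserves $d\xi\,d\mathcal V$. Moving the difference quotient onto a test function therefore shows that it converges to $\xi\cdot\nabla f(x)$ in distributions. Apply weak lower semicontinuity on the open set where the weight is positive. Then let $\gamma\to0$ and $O\uparrow U$, to obtain $\mathcal D(f)\le\liminf\mathcal E(u_n)$.

If $u_n$ is tight, apply (4.2) outside $Z_r$ and let $r\to0$. For every $g\in C(\mathcal M)$, this gives
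$$\limsup_n\|u_n-g\|_{\mu_n}^2\le C\|f-g\|_\mu^2.$$
Approximating $f$ by such functions $g$ and using the triangle inequality shows that $u_n$ converges to $f$. ∎
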